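# A Short Proof of the Two-Stage Regression Bound for Dynamical System Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage regression learns a dynamical system by denoising features of the future and then fitting a linear operator to the denoised features. Hefny, Downey and Gordon bounded the error of this operator for an arbitrary first-stage learner. Their proof passes through two auxiliary estimators and uses the matrix Bernstein inequality, two resolvent expansions and a spectral calculation. We give a self-contained proof of about one page, which compares the ridge objective at its minimizer with its value at the truth. The resulting bound implies theirs term by term. With first-stage error $\eta$ and $N$ samples, it improves the rate from $\eta^{1/4}+N^{-1/8}$ to $\eta+N^{-1/4}$. We also show that the original regularization rate does not extend, as claimed, from the range of the covariance operator to its closure, and we give a bound that does.

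## 1 Introduction

Hefny, Downey and Gordon [1] showed that many spectral algorithms for dynamical systems are instances of instrumental regression. Their main theorem [1, Theorem 2] turns an error bound for any first-stage learner into an error bound for the learned dynamics.

The algorithm is simple, but its analysis is long. It treats first-stage error, sampling error and regularization as three successive perturbations of an operator inverse, and each perturbation needs its own lemma.

We avoid these perturbations by using the fact that the second stage has no noise of its own. The true operator fits every second-stage training example up to the first-stage error, so it makes the ridge objective small. This forces it to be close to the ridge solution on the training inputs. One covariance estimate then carries the conclusion to test inputs.

Section 2 recalls the setting and Section 3 discusses earlier work. Section 4 states the theorem and derives the bound of [1] from it. The whole proof of the theorem is in Appendix A.1.

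## 2 A framework for two-stage regression

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces of any dimension, such as reproducing kernel Hilbert spaces. We write $a\otimes b$ for the map $u\mapsto\langle b,u\rangle a$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm and $\mathcal R(\cdot)$ is the range. Expectations of vectors are Bochner integrals.

The data are i.i.d. triples $(x_t,y_t,z_t)$, $1\le t\le N$. In a dynamical system, $x_t\in\mathcal X$ holds features of the future, $y_t\in\mathcal Y$ holds features of the extended future, and the instrument $z_t$ holds features of the past. Put $\bar x_t=\mathbb E[x_t\mid z_t]$ and $\bar y_t=\mathbb E[y_t\mid z_t]$. The dynamics are given by a linear operator $W$ with

$$\bar y_t=W\bar x_t\quad\text{almost surely.}\tag{1}$$

Learning has two stages.

- **S1 regression.** An arbitrary method produces estimates $\hat x_t,\hat y_t$ of $\bar x_t,\bar y_t$. They may depend on the whole sample.
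- **S2 regression.** Ridge regression with parameter $\lambda>0$ produces

$$\hat W_\lambda=\Big(\frac1N\sum_{t=1}^N\hat y_t\otimes\hat x_t\Big)\Big(\frac1N\sum_{t=1}^N\hat x_t\otimes\hat x_t+\lambda I\Big)^{-1}.\tag{2}$$

The quantity to bound is $\|\hat W_\lambda q-Wq\|$ at a test state $q\in\mathcal X$, which is called $x_{\rm test}$ in [1].

## 3 Related Work

The only earlier proof of the theorem that we know is the original one. The sequel on controlled systems [2] inherits the same bound. The original proof links $\hat W_\lambda$ to $W$ through a ridge estimator with a perfect first stage and a population ridge estimator. It controls three empirical covariance operators by the matrix Bernstein inequality, one of them through a Hermitian dilation. It then applies the resolvent identity twice, each time factoring a cross-covariance through a correlation operator. Finally, it computes the regularization bias in a pair of eigenbases. Of these steps we keep only the estimate of one covariance operator, and we prove that estimate directly.

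Later analyses of kernel instrumental regression [3, 4, 5] obtain refined rates for a kernel first stage trained on a separate sample, under smoothness assumptions on the target. Singh et al. [3] point out that the bound of [1] requires smoothness of the inputs instead. Bing et al. [6] allow a generic first stage that is independent of the second-stage sample. Using local Rademacher complexities, they prove a risk bound in which the mean squared first-stage error enters additively, as it does in the square of our tuned bound. These works handle noisy second-stage responses, which is a harder problem, but their hypotheses do not cover the theorem considered here.

Our ingredients are classical. Comparing an objective at its minimizer and at the truth is standard for Tikhonov regularization [7], and is known in statistics as the basic inequality [8]. Regularization with an inexact operator is studied in [9, 10]. Passing from an empirical norm to a population norm is a usual step in random-design regression [11]. Placing the smoothness assumption on the test vector follows the linear functional strategy for inverse problems (see [12]), and the quantity $r_\lambda$ below is a Peetre $K$-functional [13]. Lemma A.1 is the Hilbert-space Hoeffding inequality [14, 15] applied to covariance operators, as in [16]; the idea of proving it with $\cosh$ is also from [14, 15]. Our contribution is to combine these ingredients into a short proof of the theorem of [1], with a sharper conclusion.

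## 4 Theoretical Analysis

We measure the first stage as in [1].

**Definition 1 (S1 Regression Bound).** Given $\delta\in(0,1)$ and $N$, a number $\eta=\eta_{\delta,N}>0$ is an S1 regression bound if the event

$$\max_{t\le N}\|\hat x_t-\bar x_t\|<\eta\quad\text{and}\quad\max_{t\le N}\|\hat y_t-\bar y_t\|<\eta$$

has probability at least $1-\delta/2$.

Let $\Sigma=\mathbb E[\bar x_t\otimes\bar x_t]$. The theorem of [1] assumes that $\|\bar x_t\|,\|\bar y_t\|<c$ almost surely, that $W$ is Hilbert–Schmidt, and that $\eta\to0$ as $N\to\infty$. With probability at least $1-\delta$, it bounds the error at test states with $\|q\|\le1$ by

$$O\!\left(\eta\left(\frac1\lambda+\frac{\sqrt{1+\sqrt{\log(1/\delta)/N}}}{\lambda^{3/2}}\right)\right)+O\!\left(\frac{\log(1/\delta)}{\sqrt N}\left(\frac1\lambda+\frac1{\lambda^{3/2}}\right)\right)+O(\sqrt\lambda).\tag{3}$$

This is proved there for $q\in\mathcal R(\Sigma)$, with the last constant proportional to $\|\Sigma^{-1/2}q\|$. It is stated for all $q\in\overline{\mathcal R(\Sigma)}$. The two sets agree in finite dimensions, and we return to the difference in Proposition 4.

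To treat all test states at once, define

$$r_\lambda(q)=\inf_{v\in\mathcal X}\Big(\|q-\Sigma^{1/2}v\|+\sqrt\lambda\,\|v\|\Big).\tag{4}$$

Three properties follow directly from the definition.

1. $r_\lambda(q)\le\|q\|$, by taking $v=0$.
2. If $q=\Sigma^{1/2}v$, then $r_\lambda(q)\le\|v\|\sqrt\lambda$. This covers every $q\in\mathcal R(\Sigma)$.
3. If $q\in\overline{\mathcal R(\Sigma)}$, then $r_\lambda(q)\to0$ as $\lambda\to0$, since a fixed $v$ can make the first term arbitrarily small.

**Theorem 2.** *Suppose that $\|\bar x_t\|\le c$ almost surely and that $W$ is bounded. Set*

$$M=1+\|W\|,\qquad\zeta=c^2\sqrt{\frac{\log(4/\delta)}{N}}.$$

*With probability at least $1-\delta$, for every $\lambda>0$ and every $q\in\mathcal X$,*

$$\|\hat W_\lambda q-Wq\|\le\sqrt2\,M\Big(1+\frac{\eta^2+\zeta}{\lambda}\Big)\,r_\lambda(q).\tag{5}$$

*In particular, if $\|q\|\le1$ and $q=\Sigma^{1/2}v$, then*

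$$\|\hat W_\lambda q-Wq\|\le\sqrt2\,M\Big(\underbrace{\frac{\eta^2}{\lambda}}_{\text{first stage}}+\underbrace{\frac{\zeta}{\lambda}}_{\text{sampling}}+\underbrace{\|v\|\sqrt\lambda}_{\text{regularization}}\Big).\tag{6}$$

Bound (6) implies (3) term by term, for all $\lambda>0$. Indeed, $\eta^2\le\eta$ once $\eta\le1$, and $\zeta\le3c^2\log(1/\delta)/\sqrt N$ for $\delta\le1/2$. (A larger fixed $\delta$ changes only the constant.) The $\lambda^{-3/2}$ terms of (3) are not needed.

Bound (5) also gives a faster rate. For $q=\Sigma^{1/2}v$, the choice $\lambda=\eta^2+\zeta$ yields error at most $2\sqrt2M\|v\|(\eta+\sqrt\zeta)$. For fixed $\delta$ this is $O(\eta+N^{-1/4})$, whereas the best choice of $\lambda$ in (3) yields $O(\eta^{1/4}+N^{-1/8})$. By property 3, the same choice $\lambda=\eta^2+\zeta$ makes the error bound tend to zero at every $q\in\overline{\mathcal R(\Sigma)}$.

Two further features of [1] follow from the same argument. Its explicit constants for the first two terms do not involve $\|W\|$, and it remarks on a version for ordinary least squares.

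**Proposition 3.** *Put $s=\eta^2+\zeta$. Under the assumptions of Theorem 2, the following hold on the same event.*

*(a) If also $\|\bar y_t\|\le c$ almost surely, then for all $\lambda>0$ and $\|q\|\le1$,*

$$\|\hat W_\lambda q-Wq\|\le\frac{(2c+\eta)\,s}{\lambda^{3/2}}+3M\,r_\lambda(q).$$

*(b) If $\mathcal X$ is finite dimensional and the least eigenvalue $\sigma$ of $\Sigma$ is at least $4s$, then $\hat W_0$ exists and $\|\hat W_0-W\|\le2M\eta/\sqrt\sigma$.*

Our statement departs from the printed statement of [1] in two places. First, on $\overline{\mathcal R(\Sigma)}\setminus\mathcal R(\Sigma^{1/2})$ we have $r_\lambda(q)$ in place of $O(\sqrt\lambda)$. The passage to the closure in [1] appeals to continuity, but the constant $\|\Sigma^{-1/2}q\|$ need not stay bounded in the limit. Second, the main text of [1] displays the estimator without the factors $1/N$, while its proofs include them, as we do. Both changes are necessary.

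**Proposition 4.** *Under the hypotheses of [1], and even with constants that depend on $q$, $W$ and the distribution:*

*(a) bound (3) can fail at some $q\in\overline{\mathcal R(\Sigma)}$ with $\|q\|\le1$, with or without the factors $1/N$ in (2);*

*(b) without those factors, it can fail at a unit vector $q\in\mathcal R(\Sigma)$.*

Theorem 2 does apply to the estimator without the factors $1/N$, after replacing $\lambda$ by $\lambda/N$.

## 5 Conclusion

The guarantee for two-stage regression follows from one comparison of objective values and one covariance estimate. The argument needs $W$ only to be bounded, and it gives a sharper bound than the perturbation analysis. Independence of the samples enters only through Lemma A.1, so an extension to dependent data requires only a replacement for that lemma.

## A Proofs

### A.1 Proof of Main Theorem

The only probabilistic step is the following standard estimate. We include its proof so that the argument depends on no cited result.

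**Lemma A.1 (Covariance Bound).** *Let $S=\frac1N\sum_t\bar x_t\otimes\bar x_t$. Then $\|S-\Sigma\|_{HS}\le2\zeta$ with probability at least $1-\delta/2$.*

*Proof.* In this proof, norms and inner products of operators are Hilbert–Schmidt. Let $\theta=\zeta/c^4$ and $A_t=\theta(\bar x_t\otimes\bar x_t-\Sigma)$. The $A_t$ are independent with mean zero. The operators $\bar x_t\otimes\bar x_t$ and $\Sigma$ have norm at most $c^2$ and inner product $\langle\bar x_t,\Sigma\bar x_t\rangle\ge0$. Hence $\|A_t\|\le b:=\sqrt2\,\theta c^2$.

For a fixed operator $V$ of norm $a$,

$$\|V+A_t\|^2\le a^2+b^2+2\langle V,A_t\rangle.$$

The right side lies in $[(a-b)^2,(a+b)^2]$, and its mean is the midpoint of this interval. The function $\cosh\sqrt u=\sum_k u^k/(2k)!$ is increasing and convex for $u\ge0$. Bounding it by its chord on the interval gives

$$\mathbb E\cosh\|V+A_t\|\le\tfrac12\big(\cosh(a-b)+\cosh(a+b)\big)=\cosh a\,\cosh b.$$

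Conditioning successively on the partial sums, we get $\mathbb E\cosh\|\sum_tA_t\|\le(\cosh b)^N\le e^{Nb^2/2}$. By Markov's inequality,

$$\Pr\big[\|S-\Sigma\|>2\zeta\big]\le2e^{N\theta^2c^4-2N\theta\zeta}=2e^{-N\zeta^2/c^4}=\delta/2.\qquad\square$$

*Proof of Theorem 2.* Work on the intersection of the events in Definition 1 and Lemma A.1, which has probability at least $1-\delta$. Write

$$s=\eta^2+\zeta,\qquad\kappa=1+\frac s\lambda,\qquad\|u\|_N^2=\frac1N\sum_t\langle u,\hat x_t\rangle^2.$$

*Error on the training inputs.* Fix a unit vector $\phi\in\mathcal Y$, and put $w=W^*\phi$, $\hat w=\hat W_\lambda^*\phi$ and $d=\hat w-w$. By (2), $\hat w$ solves the normal equations of the nonnegative quadratic

$$L(u)=\frac1N\sum_t\big(\langle\phi,\hat y_t\rangle-\langle u,\hat x_t\rangle\big)^2+\lambda\|u\|^2.$$

By (1), the $t$-th residual at $u=w$ is $\langle\phi,\hat y_t-\bar y_t\rangle-\langle w,\hat x_t-\bar x_t\rangle$, which has absolute value at most $M\eta$. Expanding $L$ about its minimizer gives

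$$\|d\|_N^2+\lambda\|d\|^2=L(w)-L(\hat w)\le L(w)\le M^2(\eta^2+\lambda).\tag{A.1}$$

*Error on the population.* For any $u\in\mathcal X$ we have $\langle u,\bar x_t\rangle^2\le2\langle u,\hat x_t\rangle^2+2\eta^2\|u\|^2$. So Lemma A.1 gives

$$\|\Sigma^{1/2}u\|^2\le\langle u,Su\rangle+2\zeta\|u\|^2\le2\big(\|u\|_N^2+s\|u\|^2\big).\tag{A.2}$$

At $u=d$, the right side is at most $2\kappa$ times the left side of (A.1). Since $\eta^2+\lambda\le\kappa\lambda$, we obtain

$$\|d\|^2\le M^2\kappa,\qquad\|\Sigma^{1/2}d\|^2\le2M^2\kappa^2\lambda.$$

*Error at a test state.* For any $u$, write $\langle u,q\rangle=\langle u,q-\Sigma^{1/2}v\rangle+\langle\Sigma^{1/2}u,v\rangle$. Applying Cauchy–Schwarz and taking the infimum over $v$ gives

$$|\langle u,q\rangle|\le\max\big\{\|u\|,\ \lambda^{-1/2}\|\Sigma^{1/2}u\|\big\}\,r_\lambda(q).\tag{A.3}$$

Taking $u=d$ and using $\kappa\ge1$, we find

$$\langle\phi,\hat W_\lambda q-Wq\rangle=\langle d,q\rangle\le\sqrt2\,M\kappa\,r_\lambda(q).$$

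The supremum over $\phi$ is (5). For (6), properties 1 and 2 of $r_\lambda$ give $\kappa\,r_\lambda(q)\le s/\lambda+\|v\|\sqrt\lambda$. $\square$

### A.2 Proof of Proposition 3

We keep the notation above.

(a) If $s\le\lambda$, then (5) bounds the error by $3Mr_\lambda(q)$. Suppose that $s>\lambda$. From $\lambda\|\hat w\|^2\le L(\hat w)\le L(0)\le(c+\eta)^2$ we get $|\langle\hat w,q\rangle|\le(c+\eta)/\sqrt\lambda$. Also $\|w\|\le M$ and $\|\Sigma^{1/2}w\|^2=\mathbb E\langle\phi,\bar y_t\rangle^2\le c^2$. Since $r_\lambda(q)\le1$, (A.3) gives $|\langle w,q\rangle|\le Mr_\lambda(q)+c/\sqrt\lambda$. Add the two bounds, use $\lambda^{-1/2}\le s\lambda^{-3/2}$, and take the supremum over $\phi$.

(b) By (A.2), $\|u\|_N^2\ge(\sigma/2-s)\|u\|^2\ge\sigma\|u\|^2/4$ for all $u$. Hence the inverse in (2) exists at $\lambda=0$, and (A.1) holds there. It gives $\sigma\|d\|^2/4\le M^2\eta^2$ for every unit vector $\phi$, which is the claim. $\square$

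### A.3 Proof of Proposition 4

(a) Let $\mathcal X=\mathcal Y=\ell^2$ with standard basis $(e_j)_{j\ge1}$, and define the Hilbert–Schmidt operator $We_j=e_j/j$. Let $x_t=z_t=e_j$ with probability $2^{-j}$, and let $y_t=Wx_t$. Take an exact first stage, so that $\eta=1/N$ is admissible. The operator $\Sigma=\operatorname{diag}(2^{-j})$ has dense range. Thus $q=\sum_je_j/(2j)$ lies in $\overline{\mathcal R(\Sigma)}$, and $\|q\|<1$.

For $N\ge2$, put $m=\lceil2\log_2N\rceil$. With probability at least $1-N2^{-m}\ge1-1/N$, no $x_t$ equals $e_m$. In that case every $\hat y_t$ is orthogonal to $e_m$, and so is $\hat W_\lambda q$ under either normalization. For every $\lambda$, therefore,

$$\|\hat W_\lambda q-Wq\|\ge\langle e_m,Wq\rangle=\frac1{2m^2}.$$

This has order $(\log N)^{-2}$. But for fixed $\delta$ and $\lambda=N^{-1/4}$, bound (3) is $O(N^{-1/8})$.

(b) Let $\mathcal X=\mathbb R^2$, $\mathcal Y=\mathbb R$, $W=0$, $y_t=0$ and $x_t=q=(1,0)$, with $z_t$ uniform on $[0,1]$. For even $N$, put $\epsilon=N^{-1/8}$ and let the first stage return

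$$\hat x_t=\big(1,\ \epsilon+(-1)^t\epsilon^2\big),\qquad\hat y_t=(-1)^t\epsilon.$$

Then $\eta=3\epsilon$ is admissible, and (3) tends to zero for $\lambda=\sqrt\epsilon$. The estimator without the factors $1/N$ is the row vector $(a,b)$ that minimizes

$$(a+b\epsilon)^2+\epsilon^2(b\epsilon-1)^2+\lambda\epsilon^8(a^2+b^2).$$

At $(-1,1/\epsilon)$ this objective is at most $2\epsilon^6$. The minimizer therefore satisfies $b\epsilon\to1$ and $a+b\epsilon\to0$, so its error $|a|$ at $q$ tends to $1$. $\square$
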